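\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[teor]{Definition}
\newtheorem{rem}[teor]{Remark}
\newtheorem{exa}[teor]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}_N}
\newcommand{\bq}{\bar q}
\newcommand{\bam}{\bar m}
\newcommand{\bn}{\bar\nu}
\newcommand{\bP}{\bar P}
\newcommand{\vare}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Short proofs for the REM approximation of TAP free energies]{Short proofs for the REM approximation of TAP free energies.}
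\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kistler, Schmidt and Sebastiani computed the free energy of a class of nonlinear random energy models, with bounded local terms and a strictly concave nonlinearity. They expressed it by a Boltzmann--Gibbs principle and by a Parisi principle. We obtain both, under the same hypotheses, from one closed chain of three elementary inequalities, without Sanov's theorem or any topology on measures. The same method gives concentration of the overlap at every temperature. At low temperature, we show that the Gibbs weights have the predicted Poisson--Dirichlet limit if and only if the linearized energy is non-lattice. This corrects the hypothesis of the original statement.
\end{abstract}

\maketitle

\section{Introduction}

Derrida's Random Energy Model \cite{D}, or REM, assigns independent energies to $2^N$ configurations. Starting from the Thouless--Anderson--Palmer (TAP) free energy \cite{TAP}, Kistler, Schmidt and Sebastiani \cite{KSS} were led to a variant in which each energy is a concave, nonlinear function of two empirical averages of bounded variables. Their main result identifies the limiting free energy in two ways: as a supremum over measures (the Boltzmann--Gibbs principle), and as an infimum over two real parameters (the Parisi principle).

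The proof in \cite{KSS} has two stages, as do the earlier treatment of linear models by Bolthausen and Kistler \cite{BK} and the later hierarchical extension by Sebastiani and Schmidt \cite{SS}. Sanov's theorem and a covering argument in the space of measures give the first principle. A separate duality argument then gives the second.

It is easier to prove the two principles together. The Parisi infimum bounds the free energy from above, by a fractional moment. The Boltzmann--Gibbs supremum bounds it from below, by the law of large numbers. One trial measure shows that the infimum is at most the supremum, and so all three quantities coincide. The estimate behind the upper bound also controls the overlap, and reduces the limit of the Gibbs weights to one Fourier integral. The latter result needs a non-lattice assumption, which we show to be necessary.

Section \ref{sec:tap} recalls where the model comes from. Section \ref{sec:results} states the results and compares them with earlier work, and Section \ref{sec:proofs} contains the proofs. The Appendix treats lattice energies.

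\section{From TAP to a nonlinear REM.}\label{sec:tap}

Consider the Sherrington--Kirkpatrick model at inverse temperature $\beta$ and external field $h$. Write a solution of the TAP equations in terms of its local fields $x_1,\dots,x_N$, so that the magnetizations are $g(x_i)$ with $g(x)=\tanh(h+\beta x)$. As observed in \cite[Section 2]{KSS}, its TAP free energy is
\[
\Phi\Big(\frac1N\sum_{i=1}^N g(x_i)^2\Big)+\frac1N\sum_{i=1}^N f_1(x_i),
\]
where $\Phi(q)=\frac{\beta^2}{4}(1-q^2)$ and $f_1(x)=\log\cosh(h+\beta x)-\frac{\beta}{2}x\,g(x)$. The REM approximation postulates $2^N$ solutions with independent local fields. A cavity perturbation adds a further linear term, built from a function $f_2$ of fresh disorder.

This example serves only as motivation. The theorems below, like those of \cite{KSS}, concern an abstract version of it in which $f_1$ and $f_2$ are bounded.

\section{The model, and main results.}\label{sec:results}

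Let $S$ be a Polish space, let $\mu,\gamma$ be probability measures on $S$, and put $\rho=\mu\otimes\gamma$. We write $\nu(u)=\int u\,d\nu$. The relative entropy is $H(\nu\mid\rho)=\nu(\log\frac{d\nu}{d\rho})$ if $\nu\ll\rho$, and $+\infty$ otherwise. The following setting, taken from \cite{KSS}, is in force throughout.

\begin{Def}\label{def}
Assume that
\begin{itemize}
\item[H1)] $\Phi:\R\to\R$ is twice differentiable and $\Phi''<0$;
\item[H2)] $g,f_1,f_2:S\to\R$ are bounded and continuous, with $\sup g=1$ and $\inf g=-1$.
\end{itemize}
On $S^2$ put $f(x,y)=f_1(x)+f_2(y)$ and $g(x,y)=g(x)$. For a probability measure $\nu$ on $S^2$ let
\[
\Phib[\nu]=\Phi\big(\nu(g^2)\big)+\nu(f).
\]
Let $\xi_{\alpha,i}$, for $1\le\alpha\le 2^N$ and $1\le i\le N$, be independent with law $\rho$, and write $\xi_\alpha=(\xi_{\alpha,i})_{i\le N}$. The Hamiltonian is
\[
H_N(\alpha)=N\Phib[L_{N,\alpha}],\qquad L_{N,\alpha}=\frac1N\sum_{i=1}^N\delta_{\xi_{\alpha,i}} .
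\]
\end{Def}

The partition function, free energy and Gibbs measure are
\[
Z_N=\sum_{\alpha}e^{H_N(\alpha)},\qquad F_N=\frac1N\log Z_N,\qquad \G(\alpha)=\frac{e^{H_N(\alpha)}}{Z_N}.
\]
For the first principle, set
\[
\mK=\{\nu: H(\nu\mid\rho)\le\log2\},\qquad \mB[\nu]=\Phib[\nu]-H(\nu\mid\rho)+\log 2 .
\]

\begin{teor}[Boltzmann--Gibbs principle]\label{teo1}
Almost surely,
\[
\lim_{N\to\infty}F_N=\sup_{\nu\in\mK}\mB[\nu].
\]
\end{teor}

For the second, replace $\Phi$ by its tangent at $q$. This gives the \emph{linearized energy}
\[
u_q=f+\Phi(q)+\Phi'(q)(g^2-q).
\]
For $q\in[0,1]$ and $m\in(0,1]$, the Parisi function is
\begin{equation}\label{parisi}
\begin{aligned}
P(q,m)&=\frac1m\log\big(2\rho(e^{mu_q})\big)\\
&=\Phi(q)-q\Phi'(q)+\frac1m\Big(\log\rho\big(e^{m[f+\Phi'(q)g^2]}\big)+\log2\Big),
\end{aligned}
\end{equation}
and $P(q,0)=+\infty$.

\begin{teor}[Parisi principle]\label{teo2}
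Almost surely,
\[
\lim_{N\to\infty}F_N=\inf_{(q,m)\in[0,1]^2}P(q,m).
\]
\end{teor}

The function $P$ is continuous for $m>0$, and $P(q,m)\ge m^{-1}\log2-\sup_{q\in[0,1]}\|u_q\|_\infty$. It therefore attains its minimum $\bP$ at a point $(\bq,\bam)$ with $\bam>0$. We fix such a point; Remark \ref{unique} shows that there is only one. Put
\begin{equation}\label{tilt}
v=u_{\bq}-\bP,\qquad d\bn=2e^{\bam v}\,d\rho .
\end{equation}
By \eqref{parisi}, $\bn$ is a probability measure. It is the generalized Gibbs measure $\nu^{\bq,\bam}$ of \cite{KSS}. \emph{Low temperature} means $\bam<1$.

A function $u$ is \emph{lattice} if $\rho(u\in a+\ell\Z)=1$ for some $a\in\R$ and $\ell>0$. For $0<m<1$, the Poisson--Dirichlet process $\mathrm{PD}(m)$ is obtained by dividing the points of a Poisson process of intensity $t^{-m-1}dt$ on $(0,\infty)$ by their sum. Point measures carry the vague topology.

\begin{teor}[Poisson--Dirichlet limit]\label{teo3}
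Assume $\bam<1$. The point process $\sum_\alpha\delta_{\G(\alpha)}$ on $(0,\infty)$ converges in law to $\mathrm{PD}(\bam)$ if and only if $f+\Phi'(\bq)g^2$ is non-lattice.
\end{teor}

Finally, let $\langle\cdot\rangle_N$ be the average over $(\alpha,\alpha')$ under $\G\otimes\G$, and put
\[
q_N(\alpha,\alpha')=\frac1N\sum_{i=1}^N g(\xi_{\alpha,i})\,g(\xi_{\alpha',i}),\qquad \bq_0=\bn(g)^2 .
\]

\begin{prop}[Overlap concentration]\label{overlap}
At every temperature, and with no assumption beyond Definition \ref{def},
\[
\Big\langle\one_{\alpha=\alpha'}\big(q_N(\alpha,\alpha')-\bq\big)^2\Big\rangle_N\to0,
\qquad
\Big\langle\one_{\alpha\ne\alpha'}\big(q_N(\alpha,\alpha')-\bq_0\big)^2\Big\rangle_N\to0,
\]
almost surely and in expectation.
\end{prop}

\subsection{Comparison with earlier work.}

These are the four results of \cite[Section 3]{KSS}, which we quote from the arXiv version of December 2022. The statements differ in three respects.

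\begin{itemize}
\item[i)] The Parisi principle is printed there with an extra summand $\log2$. This is a slip of normalization: the proof there works with $P-\log 2$, as does \cite[Theorem 2.2]{SS}.

\item[ii)] The Poisson--Dirichlet limit is stated there under the hypothesis that $g$ or $f$ has a density under $\bn$. That is not sufficient, as Example \ref{example} shows. The proof there assumes more, namely that the joint law of $(g^2,f)$ has a nonzero absolutely continuous component. Such a law is not carried by countably many lines, so $f+\Phi'(\bq)g^2$ is then non-lattice. Being an equivalence, Theorem \ref{teo3} covers every case in which the original conclusion holds.

\item[iii)] Overlap concentration is proved there in expectation, at low temperature and under the density hypothesis. These restrictions are removed here.
\end{itemize}

Most of the ingredients are known. The fractional moment bound is due to Guerra. It is recorded for linear models in \cite[Section 2]{BK}, where it is not used, and for the Gaussian REM in \cite[Remark 3]{GS}. The first-order conditions for $P$ are those of \cite[Lemma 4.4]{KSS}, and we rederive them. The tangent inequality appears in the duality argument of \cite{KSS}. Our lower bound is the classical tilting and counting argument, with the boundary of $\mK$ treated as in \cite[Section 3]{SS}.

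The simplification comes from applying the tangent inequality to the Hamiltonian itself, which makes Guerra's bound available and lets the inequalities close up. This replaces Sanov's theorem, the compactness of entropy level sets, the covering argument and the Donsker--Varadhan formula. It relies on H1), whereas \cite[Theorem 2.1]{BK} gives the Boltzmann--Gibbs principle for any continuous functional. Applied to two replicas, the same bound replaces the cavity computation and the Poisson--Dirichlet identities used in \cite{KSS} for the overlap.

For Theorem \ref{teo3} we keep the outline of \cite{BK,KSS}: change the measure, find a Poisson limit, and normalize. The non-lattice condition appears for linear models in \cite[Theorem 2.4]{BK}. In place of the bivariate Edgeworth expansion quoted in \cite{KSS}, we prove Lemma \ref{llt}. It is a local limit theorem of a classical kind \cite{Sh,St,Do}, and the proof by test functions with compactly supported Fourier transform follows \cite[Chapter 10]{Br}. That lattice energies alter the weights of a REM is also known; see \cite{DM}.

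\section{Proofs.}\label{sec:proofs}

A concave function lies below its tangents. Hence, for every probability measure $\nu$,
\begin{equation}\label{tangent}
\Phib[\nu]\le\nu(u_{\bq})=\bP+\nu(v),\qquad\text{with equality if }\nu(g^2)=\bq .
\end{equation}
Put $W_\alpha=e^{H_N(\alpha)-N\bP}$. Taking $\nu=L_{N,\alpha}$ in \eqref{tangent} and using \eqref{tilt}, we obtain
\begin{equation}\label{key}
W_\alpha^{\bam}\le 2^{-N}\prod_{i=1}^N\frac{d\bn}{d\rho}(\xi_{\alpha,i}).
\end{equation}
We will combine this with the inequality $(\sum_j a_j)^{\bam}\le\sum_j a_j^{\bam}$ for $a_j\geq 0$, which holds because $\bam\le1$.

\subsection{The free energy: proof of Theorems \ref{teo1} and \ref{teo2}.}

We show that, almost surely,
\[
\limsup_{N\to\infty}F_N\;\le\;\bP\;\le\;\sup_{\mK}\mB\;\le\;\liminf_{N\to\infty}F_N .
\]

\medskip\noindent\emph{First inequality.}
By \eqref{key},
\[
\E\, e^{\bam N(F_N-\bP)}=\E\Big(\sum_\alpha W_\alpha\Big)^{\bam}\le\sum_\alpha\E\, W_\alpha^{\bam}\le1 .
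\]
Thus $\PP(F_N>\bP+\vare)\le e^{-\bam\vare N}$ for every $\vare>0$, and the Borel--Cantelli lemma applies.

\medskip\noindent\emph{Second inequality.}
Differentiating \eqref{parisi} gives
\[
\partial_qP(\bq,\bam)=\Phi''(\bq)\big(\bn(g^2)-\bq\big),\qquad \partial_mP(\bq,\bam)=\bn(v)/\bam .
\]
If $\bn(g^2)$ differed from $\bq$, then moving $q$ towards $\bn(g^2)\in[0,1]$ would decrease $P$, since $\Phi''<0$. Minimality in $m$ gives $\partial_mP(\bq,\bam)\le0$, with equality if $\bam<1$. Therefore
\begin{equation}\label{foc}
\bn(g^2)=\bq,\qquad \bn(v)\le0,\qquad (1-\bam)\,\bn(v)=0 .
\end{equation}
By \eqref{tilt}, $H(\bn\mid\rho)=\log2+\bam\,\bn(v)$, so $\bn\in\mK$. The equality case of \eqref{tangent} now gives
\[
\mB[\bn]=\bP+(1-\bam)\,\bn(v)=\bP .
\]

\medskip\noindent\emph{Third inequality.}
Let $\nu$ have entropy $I=H(\nu\mid\rho)<\log2$, and let $0<\vare<\log2-I$. Let $A_N$ be the set of sequences in $(S^2)^N$ whose empirical measure $L$ satisfies
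\[
\Phib[L]\ge\Phib[\nu]-\vare,\qquad L\Big(\log\frac{d\nu}{d\rho}\Big)\le I+\vare .
\]
Apply the law of large numbers under $\nu$ to $f$, $g^2$ and $\log\frac{d\nu}{d\rho}$. For large $N$ we get
\[
\tfrac12\le\nu^{\otimes N}(A_N)\le e^{N(I+\vare)}\rho^{\otimes N}(A_N).
\]
The number $n_N$ of configurations with $\xi_\alpha\in A_N$ is therefore binomial with mean at least $\frac12e^{N(\log2-I-\vare)}$. Chebyshev's inequality gives $\PP(n_N<\frac12\E n_N)\le4/\E n_N$, which is summable. Since $Z_N\ge n_Ne^{N(\Phib[\nu]-\vare)}$, we conclude that $\liminf F_N\ge\mB[\nu]-2\vare$ almost surely.

Measures with $H(\nu\mid\rho)=\log2$ do not raise the supremum. Indeed, for $0<t<1$ the measure $\nu_t=(1-t)\nu+t\rho$ has entropy at most $(1-t)\log2$ by convexity, and $\mB[\nu_t]\ge\Phib[\nu_t]\to\Phib[\nu]=\mB[\nu]$ as $t\downarrow0$. Taking a maximizing sequence of measures with entropy below $\log 2$, and letting $\vare\downarrow0$ along a sequence, completes the proof of both theorems. \qed

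\begin{rem}\label{unique}
For $\nu\in\mK$, \eqref{tangent} and \eqref{tilt} give
\[
\mB[\nu]\le\bP+\nu(v)+\frac{\log2-H(\nu\mid\rho)}{\bam}=\bP-\frac{H(\nu\mid\bn)}{\bam}.
\]
So $\bn$ is the only maximizer of $\mB$ on $\mK$. It determines $\bq$ through \eqref{foc}, and then $\bam$ through \eqref{tilt}. We do not use this uniqueness.
\end{rem}

\subsection{The Gibbs weights: proof of Theorem \ref{teo3}.}\label{sec:pd}

We prove here that the non-lattice condition is sufficient. Its necessity is shown in the Appendix. Note that $v$ and $f+\Phi'(\bq)g^2$ differ by a constant, and that $\bn$ and $\rho$ have the same null sets.

Let $\bam<1$. Then $\bn(v)=0$ by \eqref{foc}. Also $\sigma^2=\bn(v^2)>0$, since otherwise \eqref{tilt} would read $\bn=2\rho$. Put
\[
V_N=\sum_{i=1}^Nv(\xi_{1,i}),\qquad T_N=\frac1{\sqrt N}\sum_{i=1}^N\big(g^2(\xi_{1,i})-\bq\big),\qquad b_N=-\frac{\log N}{2\bam}.
\]
Let $\QQ$ be the law under which the $\xi_{\alpha,i}$ are independent with distribution $\bn$, and define
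\[
M_N(ds,dx)=\sqrt N\;\QQ(V_N-b_N\in ds,\ T_N\in dx).
\]
We test $M_N$ against the weight
\[
w(s)=\int k(t)e^{its}\,dt=\frac{4(s-\sin s)}{s^3},\qquad k(t)=(1-|t|)_+^2 .
\]
It is continuous and strictly positive, and $w(s)\sim4s^{-2}$ at infinity.

\begin{lem}\label{llt}
Assume that $\bam<1$ and that $v$ is non-lattice. Then $M_N([a,a+1]\times\R)$ is bounded uniformly in $N$ and $a\in\R$, and
\[
w(s)\,M_N(ds,dx)\longrightarrow w(s)\,ds\,\Gamma(dx)\qquad\text{weakly},
\]
where $\Gamma$ is a positive multiple of a centered, possibly degenerate, Gaussian law.
\end{lem}

\begin{proof}
Let $\chi(t,r)=\bn(e^{itv+ir(g^2-\bq)})$, and fix $\theta,\eta\in\R$. Fubini's theorem and a change of variable give
\begin{equation}\label{fourier}
\int e^{i\theta s+i\eta x}w(s)\,dM_N
=\int k\Big(\frac t{\sqrt N}-\theta\Big)\,e^{-itb_N/\sqrt N}\,\chi\Big(\frac t{\sqrt N},\frac\eta{\sqrt N}\Big)^Ndt .
\end{equation}
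Let $(\Delta,\Delta')$ be the difference of two independent copies of $(v,g^2)$ under $\bn$, so that $|\Delta'|\le1$. Since $2\sin^2(a+b)\ge\sin^2a-2b^2$,
\[
1-|\chi(t,r)|^2=2\,\E\sin^2\frac{t\Delta+r\Delta'}2\ \ge\ \E\sin^2\frac{t\Delta}2-\frac{r^2}2 .
\]
The function $t^{-2}\,\E\sin^2(t\Delta/2)$ tends to $\sigma^2/2$ at $0$. Elsewhere it is continuous, and it is positive because $v$ is non-lattice. It is therefore at least some $c>0$ for $|t|\le1+|\theta|$. On the support of the integrand in \eqref{fourier} this yields
\begin{equation}\label{dom}
\Big|\chi\Big(\frac t{\sqrt N},\frac\eta{\sqrt N}\Big)\Big|^N\le e^{-ct^2/2+\eta^2/4}.
\end{equation}

Take $\theta=\eta=0$, and replace $b_N$ by $b_N+a$ in \eqref{fourier}. We get $\int w(s-a)\,dM_N\le\int e^{-ct^2/2}dt$, which proves the first claim.

For general $\theta,\eta$, the central limit theorem and dominated convergence show that \eqref{fourier} tends to
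\[
k(\theta)\int e^{-\frac12\operatorname{var}_{\bn}(tv+\eta g^2)}\,dt=2\pi k(\theta)\cdot\frac{e^{-\tau^2\eta^2/2}}{\sigma\sqrt{2\pi}},
\qquad \tau^2=\min_{t\in\R}\operatorname{var}_{\bn}(tv+g^2).
\]
This is the Fourier transform of $w(s)\,ds\,\Gamma(dx)$ with $\Gamma=(\sigma\sqrt{2\pi})^{-1}\mathcal N(0,\tau^2)$. L\'evy's continuity theorem gives the second claim.
\end{proof}

\noindent\emph{The Poisson limit.}
The error made by linearizing is explicit: $H_N(1)-N\bP=V_N-d_N(T_N)$, where
\[
d_N(x)=N\Big[\Phi(\bq)+\Phi'(\bq)\frac x{\sqrt N}-\Phi\Big(\bq+\frac x{\sqrt N}\Big)\Big]\ge0 .
\]
By Taylor's formula, $d_N(x)\to\kappa x^2$ locally uniformly, with $\kappa=-\Phi''(\bq)/2$. Let $\Lambda_N$ be the mean measure of the points $z_\alpha=H_N(\alpha)-N\bP-b_N$. By \eqref{tilt} and $e^{-\bam b_N}=\sqrt N$,
\begin{equation}\label{mean}
\Lambda_N(\psi)=2^N\,\E\,\psi(z_1)=\E_{\QQ}\big[e^{-\bam V_N}\psi(z_1)\big]
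=\int\psi\big(s-d_N(x)\big)e^{-\bam s}\,dM_N .
\end{equation}
Let $\psi$ be continuous with compact support. As $d_N\ge0$, the last integrand vanishes for $s<\min\operatorname{supp}\psi$. After division by $w(s)$ it is thus bounded uniformly in $N$, and it converges locally uniformly. Lemma \ref{llt} gives
\[
\Lambda_N(\psi)\to\Lambda(\psi):=\iint\psi(s-\kappa x^2)e^{-\bam s}\,ds\,\Gamma(dx)=c_0\int\psi(z)e^{-\bam z}\,dz,
\]
where $c_0=\int e^{-\bam\kappa x^2}\Gamma(dx)\in(0,\infty)$. For $\psi\ge0$, independence then gives
\[
\E\,e^{-\sum_\alpha\psi(z_\alpha)}=\big(1-2^{-N}\Lambda_N(1-e^{-\psi})\big)^{2^N}\to e^{-\Lambda(1-e^{-\psi})}.
\]
Hence $\sum_\alpha\delta_{z_\alpha}$ converges in law to a Poisson process of intensity $\Lambda$.

\medskip\noindent\emph{Normalization.}
By \eqref{mean}, $d_N\ge0$ and the first claim of Lemma \ref{llt}, there is a constant $C$ with
\begin{equation}\label{tail}
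\Lambda_N[z,\infty)\le\int_{s\ge z}e^{-\bam s}\,dM_N\le Ce^{-\bam z}\qquad\text{for all $N$ and all $z\in\R$}.
\end{equation}
Consequently $\PP(\max_\alpha z_\alpha\ge R)\le Ce^{-\bam R}$, and
\[
\E\sum_\alpha e^{z_\alpha}\one_{z_\alpha\le-R}\le\int_{-\infty}^{-R}e^z\Lambda_N[z,\infty)\,dz\le\frac{C\,e^{-(1-\bam)R}}{1-\bam}.
\]
The same bounds hold for the limit process. So the points outside $[-R,R]$ contribute an amount to $\sum_\alpha e^{z_\alpha}$ that tends to $0$ in probability as $R\to\infty$, uniformly in $N$. Inserting a continuous cutoff, we see that the point process $\{e^{z_\alpha}\}$ and its sum converge jointly in law. The limit is a Poisson process of intensity $c_0t^{-\bam-1}dt$ together with its sum, which lies in $(0,\infty)$ almost surely.

Dividing the points by the sum is a continuous operation, and it removes the constant $c_0$ by scaling. As $\G(\alpha)=e^{z_\alpha}/\sum_{\alpha'}e^{z_{\alpha'}}$, the Gibbs weights converge to $\mathrm{PD}(\bam)$. \qed

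\subsection{The overlap: proof of Proposition \ref{overlap}.}

Now $\bam\in(0,1]$ is arbitrary, and $\QQ$ again makes the $\xi_{\alpha,i}$ independent with law $\bn$. Fix $\vare>0$ and put
\[
D_1=\sum_\alpha W_\alpha\one_{|q_N(\alpha,\alpha)-\bq|>\vare},\qquad
D_2=\sum_{\alpha\ne\alpha'}W_\alpha W_{\alpha'}\one_{|q_N(\alpha,\alpha')-\bq_0|>\vare}.
\]
Subadditivity of $x^{\bam}$, inequality \eqref{key} and the independence of distinct $\xi_\alpha$ give
\[
\E D_1^{\bam}\le\QQ\big(|q_N(1,1)-\bq|>\vare\big),\qquad
\E D_2^{\bam}\le\QQ\big(|q_N(1,2)-\bq_0|>\vare\big).
\]
Under $\QQ$, both overlaps are averages of $N$ independent variables in $[-1,1]$. Their means are $\bq$, by \eqref{foc}, and $\bq_0$. Hoeffding's inequality bounds each probability by $2e^{-N\vare^2/2}$. By Markov's inequality and Borel--Cantelli, almost surely $D_1,D_2\le e^{-N\vare^2/4}$ for all large $N$.

On the other hand, $W=\sum_\alpha W_\alpha$ equals $e^{o(N)}$ almost surely, by Theorem \ref{teo2}. Since $\G(\alpha)^2\le\G(\alpha)$, the sum of the two averages in the Proposition is at most
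\[
\vare^2+4D_1/W+4D_2/W^2,
\]
which tends to $\vare^2$ almost surely. As $\vare$ is arbitrary, both averages tend to $0$ almost surely. They are bounded, so their expectations tend to $0$ as well. \qed

\appendix

\section{Lattice energies.}

We prove the ``only if'' part of Theorem \ref{teo3}, in the notation of Section \ref{sec:pd}. Let $\bam<1$, and suppose that $v\in a+\ell\Z$ almost surely. Since $v$ is not constant, we may take $\ell$ maximal. Shift $b_N$ by at most $\ell$ so that $b_N\in Na+\ell\Z$. The last integral in \eqref{mean} then acquires a factor $e^{-\bam b_N}/\sqrt N$. We pass to a subsequence along which this factor tends to some $\lambda\in(0,\infty)$.

The measure $M_N$ now lives on $\ell\Z\times\R$. For $s\in\ell\Z$, Fourier inversion gives
\[
\int e^{i\eta x}M_N(\{s\},dx)=\frac\ell{2\pi}\int_{|t|\le\pi\sqrt N/\ell}e^{-it(s+b_N)/\sqrt N}\,\chi\Big(\frac t{\sqrt N},\frac\eta{\sqrt N}\Big)^Ndt .
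\]
By maximality of $\ell$, we have $\E\sin^2(t\Delta/2)>0$ for $0<|t|\le\pi/\ell$. So \eqref{dom} holds on the range of integration. As before, the measures $M_N(\{s\},\cdot)$ have uniformly bounded mass, and each converges weakly to $\ell\,\Gamma$. The bound $\Lambda_N[z,\infty)\le Ce^{-\bam z}$ of \eqref{tail} therefore persists, and dominated convergence in the sum over $s$ gives
\[
\Lambda_N(\psi)\to\Lambda(\psi):=\lambda\ell\sum_{s\in\ell\Z}e^{-\bam s}\int\psi(s-\kappa x^2)\,\Gamma(dx).
\]
The Poisson and normalization steps apply unchanged. Along the subsequence, the Gibbs weights converge to $\{e^{z_j}/\zeta\}$, where $\{z_j\}$ is a Poisson process of intensity $\Lambda$ and $\zeta=\sum_je^{z_j}$.

The function $p(z)=e^{\bam z}\Lambda[z,\infty)$ is positive, bounded and $\ell$-periodic. It is not constant. Otherwise $\Lambda$ would have a locally bounded density, whereas the term $s=0$ gives, for some $c'>0$ and all small $\delta>0$,
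\[
\Lambda[-\delta,0]\ge\lambda\ell\,\Gamma\{x:\kappa x^2\le\delta\}\ge c'\sqrt\delta .
\]
Let $n(\vare)$ be the number of limiting weights that are at least $\vare$. The strong law for Poisson processes gives $\#\{j:z_j\ge z\}\sim\Lambda[z,\infty)$ as $z\to-\infty$. Hence, almost surely,
\[
\vare^{\bam}n(\vare)\sim\zeta^{-\bam}\,p\big(\log(\vare\zeta)\big)\qquad(\vare\downarrow0),
\]
and this has no limit. For $\mathrm{PD}(\bam)$ the same computation applies with $p$ constant, so there $\vare^{\bam}n(\vare)$ converges almost surely. The two laws are therefore different. \qed

\begin{exa}\label{example}
Let $S=[-1,1]\times\{0,1\}$. Let $\mu=\gamma$ be the product of the uniform law and the Bernoulli law of mean $1/4$, and take
\[
g(t,j)=t,\qquad f_1(t,j)=j\log49,\qquad f_2=0,\qquad \Phi(q)=-\big(q-\tfrac13\big)^2 .
\]
Under $\bn$, the variable $g$ has density proportional to $\exp\big(-2\bam(\bq-\frac13)t^2\big)$ on $[-1,1]$. If $\bq\ne\frac13$, then $\bn(g^2)-\frac13$ and $\bq-\frac13$ would have opposite signs, contrary to \eqref{foc}. So $\bq=\frac13$ and $u_{\bq}=f$, which is lattice. Moreover
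\[
P\big(\tfrac13,\tfrac12\big)=\log25<\log26=P\big(\tfrac13,1\big),
\]
so $\bam<1$. Under $\bn$, both $g$ and $g^2$ have densities, and $(g^2,f)$ has an invertible covariance matrix. Nevertheless the Gibbs weights do not converge to $\mathrm{PD}(\bam)$.
\end{exa}

\end{document}
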